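# THE DIMENSION OF A BARGAIN: BUDGET-INDEPENDENT REPRESENTERS FOR CONTINUAL LEARNING WITH ABSENT PLAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the bargaining formulation of continual learning, the update lies in a subspace that does not depend on the forgetting budgets. The dimension of this subspace grows with the total rank of the curvature proxies. We determine how far it can be reduced, in the worst case over games of arbitrary ambient dimension, if each of $n$ equally weighted players may lose a fraction $\varepsilon\le 1/2$ of its surplus. Suppose the proxies are positive semidefinite with norm at most $\kappa\ge1$ times the curvature floor, and put $\ell=\sqrt\kappa\log(1/\varepsilon)$. For $\ell$ between an absolute constant and $n$, the optimal dimension is $(1+n/\ell)^{\Theta(\ell)}$. The iteration count of conjugate gradients thus appears in the exponent. A known Krylov construction attains this size. Our main contribution is the lower bound, which holds even when all tasks have the same gradient. The same law gives the number of bits that any summary needs in order to predict the best feasible gain of the live task for all budgets, even when every absent task is at its optimum. We also show that the original rank count is asymptotically sharp for polynomially large ranks, as $n,\kappa\to\infty$ and $\varepsilon\to0$.

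## 1 INTRODUCTION

A continual learner that protects each past task with a second-order model must combine many curvature operators at every step. Anonymous (2027) combine them through a Nash bargain whose disagreement points are forgetting budgets. Their Proposition 4 reduces this bargain to the subspace

$$\mathcal V=\operatorname{span}\{g_0,\dots,g_{n-1}\}+\sum_i\operatorname{range}(H_i),\qquad \dim\mathcal V\le n+\sum_i\operatorname{rank}H_i, \tag{1}$$

where $g_i$ and $H_i$ are the gradient and curvature proxies. This one subspace serves all budgets. It is expensive, however: on a small network they report 42 to 88 times the cost of working in the span of the gradients. They list cheaper treatments of curvature as future work. There are two reasons to expect that (1) can be improved:

- **Ranks ignore the curvature floor.** Every player carries an isotropic penalty. For a single player, this makes $O(\sqrt\kappa\log(1/\varepsilon))$ Krylov vectors sufficient, whatever the rank. One might hope that $n$ players need only a number polynomial in $n$ and $\kappa$.
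- **Subspaces are only one kind of summary.** Even if linear reduction fails, a sketch or a learned surrogate might describe the trade-off between the tasks compactly.

We settle both possibilities up to a constant factor in the exponent, when $\ell=\sqrt\kappa\log(1/\varepsilon)$ lies between an absolute constant and $n$. The ranks can be removed from (1), but in the worst case they must be replaced by $(1+n/\ell)^{\Theta(\ell)}$. This holds for subspaces chosen before the budgets (Theorems 1 and 2) and for arbitrary summaries of the trade-off (Theorem 4). The obstruction is a family of least-squares tasks in which each of very many coalitions, of size of order $\ell$, needs its own direction to reach agreement.

## 2 Related Work

**Bargaining and multi-objective summaries.** Navon et al. (2022) apply the solution of Nash (1950) to multi-task learning. Their utilities are linear, so the gradient span contains the update. The quadratic game and the bound (1) are due to Anonymous (2027). Gupta et al. (2025, Lemma 7) show that approximating all conic combinations of $N$ objectives can require $2^N-1$ solutions. Those solutions lie in $\mathbb R^N$, so their example does not force a large subspace. Chen et al. (2022) prove memory lower bounds for continual learning in a PAC model.

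**Parametric linear systems.** A bargain solves a linear system whose matrix is a weighted sum of the players' curvatures, so our question is related to Kolmogorov widths. Bachmayr & Cohen (2017) derive a binomial dimension bound from a truncated Neumann series, and improve it for structured diffusion problems. Our upper bound uses the compound Krylov space of Autio & Hannukainen (2021). What we add there is a guarantee for all players at once that includes the nonsmooth robust penalty.

The closest lower bound known to us is that of Bachmayr et al. (2018). For a class of problems with infinitely many parameters, they show that Legendre expansions are asymptotically near-optimal among low-rank approximations. That result concerns the decay rate on a given problem. We know of no earlier lower bound that places $\sqrt\kappa$ in the exponent of the number of parameters.

**Hard quadratics.** For one linear system, the lower bound of order $\sqrt\kappa\log(1/\varepsilon)$ on matrix-vector products goes back to Nemirovski & Yudin (1983). Dereziński et al. (2026) treat randomized algorithms. Our examples borrow the idea of passing a signal along a chain from the tridiagonal example of Nesterov (2004) and the clock construction of Kitaev et al. (2002). The chain we solve belongs to the classical family associated with Hahn polynomials (Karlin & McGregor, 1961), and we derive the formulas we need.

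## 3 Representers for Absent Players

### 3.1 A Two-Level Motivating Example

Take coordinates $\Delta_\emptyset$, $\Delta_a$ and $\Delta_{aa'}$ for $a,a'\in[q]=\{1,\dots,q\}$. The live task wants to increase $\Delta_\emptyset$. Absent task $(1,a)$ penalizes $(\Delta_\emptyset-\Delta_a)^2$, and absent task $(2,a')$ penalizes $\sum_a(\Delta_a-\Delta_{aa'})^2$. If $(1,a)$ and $(2,a')$ have tight budgets, an update that moves $\Delta_\emptyset$ and avoids both penalties must also move $\Delta_{aa'}$. So $2q$ tasks can call for any of $q^2$ orthogonal directions.

With $m$ levels there are $q^m$ directions. Each link of the chain is enforced by only one of $m$ players, and the resulting bound needs $\kappa\gtrsim m^3$ (Theorem 3). To reach the correct scale $\kappa\approx m^2$, our main construction lets the players act in any order. The chain becomes a weighted hypercube, and every player contributes at every level.

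### 3.2 Games, Budgets, and Retention

Player $0$ is live and players $1,\dots,n-1$ are absent. We use the robust utilities of Anonymous (2027) and omit their hats on the proxies.

**Definition 1 (Game of ratio $\kappa$).** Let $\kappa\ge1$ and $\zeta=1/\kappa$. A game of ratio $\kappa$ on $\mathbb R^p$ consists of utilities

$$u_i(\Delta)=-\langle g_i,\Delta\rangle-\tfrac12\Delta^\top H_i\Delta-r_i\|\Delta\|-\tfrac{\zeta_i}{2}\|\Delta\|^2,$$

with $0\preceq H_i\preceq I$, $\zeta_i\ge\zeta$, $r_i\ge0$, $r_0=0$ and $g_0\ne0$.

After a common rescaling, this covers proxies of norm at most $L$ with floor $L/\kappa$. A budget vector $\tau$ has $\tau_0=0$ and $\tau_i>0$ for $i\ge1$. The surpluses are $s_i=\tau_i+u_i$. The bargain $\hat\Delta_\tau$ maximizes $\prod_i s_i$ over the updates for which all surpluses are positive. It exists and is unique (Anonymous, 2027, Theorem 1 and Propositions 1–2).

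**Definition 2 (Retention).** A subspace $W\subseteq\mathbb R^p$ *retains* $\beta\in(0,1]$ if, for every budget vector $\tau$, some $\Delta\in W$ satisfies

$$s_i(\Delta)\ge\beta\,s_i(\hat\Delta_\tau)\qquad\text{for all }i.$$

Let $D(n,\kappa,\beta)$ be the least $D$ such that every $n$-player game of ratio $\kappa$, in any dimension $p$, has such a subspace of dimension at most $D$.

The subspace may depend on the whole game and may take unlimited time to compute. The space $\mathcal V$ in (1) retains $\beta=1$.

Our lower bounds use two special classes, both with $r_i=0$, $\zeta_i=\zeta$ and $\|g_0\|=1$. A game is *aligned* if all its gradients are equal. It is *converged* if $g_i=0$ for every absent player.

## 4 Dimension of Approximate Representers

### 4.1 A Rank-Free Upper Bound

Write $H_\lambda=\sum_i\lambda_iH_i$ and $g_\lambda=\sum_i\lambda_ig_i$. For $d\ge1$, define

$$\mathcal K_d=\operatorname{span}\{H_\lambda^{\,j}g_\lambda:\lambda\in\mathbb R^n,\ 0\le j<d\}.$$

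**Theorem 1 (Approximate representer).** *In every game of ratio $\kappa$, $\dim\mathcal K_d\le\binom{n+d}{d}-1$. For every $\Delta\in\mathbb R^p$ there is $\Delta'\in\mathcal K_d$ such that*

$$u_i(\Delta')\ge\beta_d\,u_i(\Delta)\quad\text{for all }i,\qquad \beta_d=\tanh^2\!\big(2d\operatorname{arsinh}\kappa^{-1/2}\big).$$

*In particular, $\mathcal K_d$ retains $\beta_d$.*

The comparison holds for every update, so it also covers unequal bargaining weights. The bargain restricted to $\mathcal K_d$ respects all budgets and keeps at least a fraction $\beta_d$ of the weighted geometric mean of the surpluses.

### 4.2 A Matching Lower Bound

**Theorem 2 (Dimension lower bound).** *Let $d,q\ge1$ be integers, $n\ge1+dq$, and $h=\pi(d+1)/\sqrt\kappa$. There is an aligned $n$-player game of ratio $\kappa$, whose curvatures are orthogonal projections, in which every subspace $W$ that retains $\beta$ satisfies*

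$$\dim W\ \ge\ \frac{q^d}{2\sqrt{d+1}}\,\Big(\sqrt\beta\,\cosh h-\sinh h\Big)_+^2 . \tag{2}$$

For scale, Anonymous (2027, Section 6.3) measure proxy norms of at least $25$ and train with a floor of $0.01$. At $\kappa=2500$ with 100 absent tasks, taking $d=q=10$ in (2) shows that retaining one half can require more than $2.7\times10^7$ dimensions.

**Corollary 1 (Optimal dimension).** *There is an absolute constant $C$ for which the following hold.*

1. *Let $0<\varepsilon\le1/2$ and $\ell=\sqrt\kappa\log(1/\varepsilon)$. If $C\le\ell\le n$, then*
$$\log D(n,\kappa,1-\varepsilon)=\Theta\big(\ell\log(1+n/\ell)\big),$$
*with absolute implied constants. If $\ell\ge n\ge C$, then $D(n,\kappa,1-\varepsilon)\ge2^{\Omega(n)}$.*

2. *Fix $\kappa$ and $\beta\in(0,1)$, and put $h_\beta=\operatorname{artanh}\sqrt\beta$. Then*
$$\frac{\sqrt\kappa\,h_\beta}{\pi}-2\le\liminf_{n\to\infty}\frac{\log D(n,\kappa,\beta)}{\log n}\le\limsup_{n\to\infty}\frac{\log D(n,\kappa,\beta)}{\log n}\le\left\lceil\frac{h_\beta}{2\operatorname{arsinh}\kappa^{-1/2}}\right\rceil .$$

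The ratio of the two exponents in part 2 tends to $\pi/2$ as $\kappa\to\infty$.

**Subspaces of Polynomial Size.** Fix $\kappa$ and an integer $k\ge1$, and let $n\to\infty$. Apply Theorem 1 with $d=k$ and Theorem 2 with $d=k+1$. The best retention that can be guaranteed with $n^k$ dimensions is then $\Theta(\min\{1,k^2/\kappa\})$. The gradient span $\mathcal K_1$ already guarantees order $1/\kappa$. Enlarging it to $n^{10}$ freely chosen dimensions improves this guarantee by only a constant factor.

The next result shows that the loss can fall on the live task, even when every past task has converged.

**Proposition 1 (Loss of plasticity).** *Let $m,q\ge1$, $n=1+mq$ and $h=\pi m/\sqrt\kappa$. There is a converged $n$-player game of ratio $\kappa$ with the following property. For every subspace $W$ and every*

$$B'>\tanh h+\frac1{\cosh h}\Big(\frac{2\sqrt m\,\dim W}{q^m}\Big)^{1/2},$$

*there are budgets under which the bargain restricted to $W$ is infeasible or gives the live task at most $B'\,u_0(\hat\Delta_\tau)$.*

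### 4.3 Sharpness of the Rank Count

**Theorem 3 (Proportional loss).** *Let $m\ge1$, $q\ge2$ and $n=1+mq$. There is an aligned $n$-player game of ratio $\kappa$ with $\sum_i\operatorname{rank}H_i=q+\dots+q^m$ in which every subspace $W$ that retains $\beta$ satisfies*

$$\dim W\ge\Big(1-\frac1q\Big)\Big(\beta-5\sqrt{m^3/\kappa}\Big)\sum_i\operatorname{rank}H_i .$$

For fixed $m$, the total rank is $\Theta(n^m)$. As $n,\kappa\to\infty$, keeping a fraction $\beta$ of the surplus requires a fraction $\beta-o(1)$ of the dimensions of $\mathcal V$.

## 5 From Subspaces to Solvers and Summaries

A solver can refine a stored subspace after the budgets are known, as in Krylov recycling (Parks et al., 2006). An *$R$-round span method* first stores a subspace that contains the gradients, without seeing $\tau$. It then sees $\tau$ and runs $R$ rounds. In each round it may apply any functions of individual curvatures, such as $H_i$ or $(H_i+\zeta I)^{-1}$, to any number of vectors in its current span. Its output lies in the final span.

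**Corollary 2 (Storage against rounds).** *Fix $\kappa$, $\beta\in(0,1)$, $k$ and $R$. Suppose that, for all large $n$, an $R$-round span method stores at most $n^k$ dimensions and gives every player a fraction $\beta$ of its bargaining surplus, for all games of ratio $\kappa$ and all budgets. Then*

$$k+R\ge\frac{\sqrt\kappa\,\operatorname{artanh}\sqrt\beta}{\pi}-2 .$$

Multiplying the storage by $n$ therefore lowers this bound by only one round.

We now drop linearity. The *stability–plasticity frontier* of a game is

$$F(\tau)=\max\{u_0(\Delta):u_i(\Delta)\ge-\tau_i\text{ for all }i\ge1\}.$$

A *$\beta$-summary of length $N$* encodes every converged $n$-player game of ratio $\kappa$ in $N$ bits. From these bits and any budget vector $\tau$, a decoder must return a number in $[\beta F(\tau),F(\tau)]$. The decoder does not have to produce an update, and both maps may take unlimited time.

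**Theorem 4 (Arbitrary summaries).** *Let $m,q\ge1$ be integers with $n\ge1+mq$, and let $\beta>\tanh(\pi m/\sqrt\kappa)$. Then every $\beta$-summary has length at least $q^m$.*

*Moreover, let $0<\varepsilon\le1/2$, $\ell=\sqrt\kappa\log(1/\varepsilon)$ and $2\pi\le\ell\le n$. Then the shortest $(1-\varepsilon)$-summary has length $(1+n/\ell)^{\Theta(\ell)}$.*

This lower bound applies to low-rank, sparse, factored and learned curvature models stored at finite precision, whenever they must preserve the frontier on all such games.

## 6 Discussion and Conclusion

The representer property of the curvature bargain has a rank-free version. In the stated range its optimal size is $(1+n/\ell)^{\Theta(\ell)}$, and nonlinear summaries of the frontier obey the same law. The hard games have exact proxies and no conflict between gradients. Their difficulty comes from the way the curvatures of different tasks interact.

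**Limitations and Future Work.** The bounds concern a single step and the worst case. The ambient dimension of a hard game is necessarily at least the dimension it forces, and we make no claim about the curvature of particular trained networks.

The lower bounds also let the budgets vary widely, with a few tight and the rest loose. Some variation is necessary, because for one known budget vector the line through its bargain is already a representer.

Two quantitative questions remain open: the factor $\pi/2$ in the exponent, and the exact growth when $\ell$ is much larger than $n$.

## Reproducibility statement

The paper contains no experiments. Appendix A proves Theorem 1, Appendix B constructs and analyzes the hard operators, and Appendices C and D prove the remaining results.

## A Proof of the Upper Bound

*Proof of Theorem 1.* The vector $H_\lambda^{\,j}g_\lambda$ is a homogeneous polynomial of degree $j+1$ in $\lambda$. Hence $\mathcal K_d$ is spanned by one coefficient vector for each monomial of degree between $1$ and $d$. This gives the dimension bound. We prove the comparison in three steps.

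**1. One quadratic.** Let $T_d$ be the Chebyshev polynomial. For $z>0$, put

$$\psi(z)=T_d(1+2z)^2-1,\qquad \beta(z)=\frac{\psi(z)}{1+\psi(z)}.$$

Since $T_d(1+2z)=\cosh(2d\operatorname{arsinh}\sqrt z)$, we have $\beta(\zeta)=\beta_d$.

Let $0\preceq H\preceq I$, $A=H+zI$ and $R(t)=T_d(1+2z-2t)/T_d(1+2z)$. Because $R(0)=1$, the vector $x=-A^{-1}(I-R(A))g$ lies in $\operatorname{span}\{H^jg:j<d\}$. Because $|T_d|\le1$ on $[-1,1]$,

$$-\langle g,x\rangle-\tfrac12x^\top Ax=\tfrac12g^\top A^{-1}\big(I-R(A)^2\big)g\ge\tfrac{\beta(z)}2\,g^\top A^{-1}g. \tag{3}$$

The polynomial $T_d(1+2z)$ has only negative real zeros and equals $1$ at $z=0$. So $\psi$ has nonnegative coefficients and no constant term, and $z/\psi(z)$ is nonincreasing. For $z\ge\zeta$, this gives

$$\frac z{\beta(z)}=z+\frac z{\psi(z)}\le z-\zeta+\frac\zeta{\beta_d}. \tag{4}$$

**2. One weighted sum of utilities.** The case $\Delta=0$ is trivial, so let $\Delta\ne0$. Fix a probability vector $\lambda$. Let $u,g,H,r,z_0$ be the $\lambda$-averages of $u_i,g_i,H_i,r_i,\zeta_i$. Set

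$$\rho=r/\|\Delta\|,\qquad z=z_0+\rho/\beta_d,\qquad z'=z_0+\rho\le z.$$

By (4) and $z_0\ge\zeta$,

$$z/\beta(z)\le z_0-\zeta+(\rho+\zeta)/\beta_d\le z'/\beta_d.$$

Also $(H+zI)^{-1}\succeq(z'/z)(H+z'I)^{-1}$. Together these yield

$$\beta(z)(H+zI)^{-1}\succeq\beta_d(H+z'I)^{-1}.$$

The AM–GM inequality gives $r\|x\|\le\frac{\rho}{2\beta_d}\|x\|^2+\frac{\beta_d}2r\|\Delta\|$. The vector $x\in\mathcal K_d$ from (3) therefore satisfies

$$\begin{aligned}u(x)&\ge\beta_d\Big[\tfrac12g^\top(H+z'I)^{-1}g-\tfrac12r\|\Delta\|\Big]\\&\ge\beta_d\Big[-\langle g,\Delta\rangle-\tfrac12\Delta^\top(H+z'I)\Delta-\tfrac12r\|\Delta\|\Big]=\beta_d\,u(\Delta).\end{aligned}$$

**3. All players at once.** Consider the set

$$\{y\in\mathbb R^n:\text{ some }x\in\mathcal K_d\text{ has }y_i\le u_i(x)\text{ for all }i\}.$$

It is convex and downward closed. It is also closed, because each $u_i$ is continuous with compact superlevel sets. If it omitted $(\beta_du_i(\Delta))_i$, a nonzero, nonnegative linear functional would separate this point strictly from the set. After normalization, this contradicts step 2.

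The required $\Delta'$ therefore exists. Since $\tau_i\ge0$, it also satisfies $s_i(\Delta')\ge\beta_ds_i(\Delta)$ for every $i$. □

## B The Hard Curvature Operators

### B.1 Construction

Fix $m,q\ge1$. Index the coordinates by words $w\in\{0,1,\dots,q\}^m$, where $0$ is a blank. Let $|w|$ be the number of nonblank letters. Let $e_w$ be the coordinate vectors, and let $b$ be the coordinate vector of the all-blank word. A word $\sigma\in[q]^m$ is *full*. Its *subwords* are obtained by replacing any subset of its letters with blanks.

Put $\theta_k=(k+\frac12)/m$ for $0\le k<m$. For $j\in[m]$ and $a\in[q]$, define

$$H_{j,a}=\sum_{w:\,w_j=0}v_{w,j,a}v_{w,j,a}^\top,\qquad v_{w,j,a}=\sqrt{\theta_{|w|}}\;e_w-\sqrt{1-\theta_{|w|}}\;e_{w[j\to a]}, \tag{5}$$

where $w[j\to a]$ is $w$ with $a$ written in position $j$. For fixed $(j,a)$, these are unit vectors with disjoint supports. So $H_{j,a}$ is an orthogonal projection. It is the Hessian of a least-squares task in which every example has two nonzero features.

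A full word $\sigma$ selects the coalition $\{(j,\sigma_j):j\in[m]\}$. Define

$$M_\sigma=\zeta I+\frac1m\sum_{j=1}^mH_{j,\sigma_j},\qquad \|x\|_\sigma^2=x^\top M_\sigma x,\qquad h=\frac{\pi m}{\sqrt\kappa}.$$

### B.2 Every Coalition Needs Its Own Coordinate

**Lemma 1 (End-to-end correlation).** *There is a number $G\ge\kappa/(2\sqrt m)$ such that the following hold for every full word $\sigma$.*

1. *The vector $z^\sigma=M_\sigma^{-1}b$ is supported on subwords of $\sigma$ and satisfies $\langle b,z^\sigma\rangle=G$. Moreover, $(z^\sigma)^\top(H_{j,\sigma_j}+\zeta I)z^\sigma=G$ for every $j$.*

2. *For every vector $x$,*
$$\langle b,x\rangle\le\sqrt G\,\tanh h\;\|x\|_\sigma+\frac{|\langle e_\sigma,x\rangle|}{\cosh h}.$$

*Proof.* We reduce $M=M_\sigma$ to a tridiagonal matrix, solve for one column of its inverse, and apply Cauchy–Schwarz.

**1. Reduction to a chain.** For $0\le k\le m$, let $f_k$ be $\binom mk^{-1/2}$ times the sum of $e_w$ over the subwords $w$ of $\sigma$ with $|w|=k$. These vectors are orthonormal, with $f_0=b$ and $f_m=e_\sigma$.

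A subword at level $k$ has $m-k$ neighboring subwords above it and $k$ below it. Hence (5) gives

$$Mf_k=(\zeta+p_k^++p_k^-)f_k-\sqrt{p_k^+p_{k+1}^-}\,f_{k+1}-\sqrt{p_{k-1}^+p_k^-}\,f_{k-1}, \tag{6}$$

where terms with an index outside $\{0,\dots,m\}$ are omitted, and

$$p_k^+=\frac{(m-k)(k+\frac12)}{m^2},\qquad p_k^-=\frac{k(m-k+\frac12)}{m^2}.$$

Thus $z^\sigma\in\operatorname{span}\{f_k\}$, and $G:=f_0^\top M^{-1}f_0$ does not depend on $\sigma$.

Identify the subwords of $\sigma$ with subsets of $[m]$. Permutations of $[m]$ fix each $f_k$ and permute the restrictions of the operators $H_{j,\sigma_j}$ to these coordinates. The $m$ quadratic forms in part 1 are therefore equal. Their average is $\|z^\sigma\|_\sigma^2=G$, which proves part 1.

Since $p_{m-k}^+=p_k^-$, the matrix in (6) is invariant under $k\mapsto m-k$. Hence also $f_m^\top M^{-1}f_m=G$.

Let $\mu_k=4^{-m}\binom{2k}k\binom{2m-2k}{m-k}$ be the discrete arcsine law. It satisfies

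$$\sum_k\mu_k=1,\qquad \mu_kp_k^+=\mu_{k+1}p_{k+1}^-,\qquad \mu_0=\mu_m=4^{-m}\binom{2m}m\ge\frac1{2\sqrt m}.$$

Define $(\mathcal Ly)_k=p_k^+(y_{k+1}-y_k)+p_k^-(y_{k-1}-y_k)$. Then (6) becomes

$$M\sum_k\sqrt{\mu_k}\,y_kf_k=\sum_k\sqrt{\mu_k}\,(\zeta y-\mathcal Ly)_kf_k. \tag{7}$$

Taking $y\equiv1$ gives a unit eigenvector of $M$ with eigenvalue $\zeta$. Therefore $G\ge\mu_0/\zeta\ge\kappa/(2\sqrt m)$.

**2. Solving the chain.** Let $P_j(k)=k(k-1)\cdots(k-j+1)$, with $P_0=1$. For $j\ge1$ we have

$$P_j(k+1)-P_j(k)=jP_{j-1}(k),\qquad k\big(P_j(k)-P_j(k-1)\big)=jP_j(k),$$

and $kP_{j-1}=P_j+(j-1)P_{j-1}$. These identities give

$$\begin{aligned}m^2\mathcal LP_j&=j\big[(m-k)(k+\tfrac12)P_{j-1}-(m-k+\tfrac12)P_j\big]\\&=j\big[(j-\tfrac12)(m-k)P_{j-1}-\tfrac12P_j\big]\\&=j(j-\tfrac12)(m-j+1)P_{j-1}-j^2P_j .\end{aligned}$$

Put $\phi_j=P_j/P_j(m)$ for $0\le j\le m$. Then $\mathcal L\phi_0=0$, and for $j\ge1$,

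$$m^2\mathcal L\phi_j=j(j-\tfrac12)\phi_{j-1}-j^2\phi_j.$$

Set $t=m\sqrt\zeta=h/\pi$, and define

$$y=\sum_{j=0}^m\gamma_j\phi_j,\qquad \gamma_0=1,\qquad \gamma_{j+1}=\frac{j^2+t^2}{(j+1)(j+\frac12)}\,\gamma_j .$$

The terms telescope, leaving $m^2(\zeta y-\mathcal Ly)=(m^2+t^2)\gamma_m\phi_m$. On $\{0,\dots,m\}$, the function $\phi_m$ is the indicator of $m$. By (7), $M^{-1}f_m$ is therefore a positive multiple of $\sum_k\sqrt{\mu_k}\,y_kf_k$. Using $\mu_0=\mu_m$, we obtain

$$\frac{f_0^\top M^{-1}f_m}{G}=\frac{y_0}{y_m}=\Big(\sum_{j=0}^m\gamma_j\Big)^{-1}.$$

Gauss's summation formula states that

$${}_2F_1(a,a';c;1)=\frac{\Gamma(c)\Gamma(c-a-a')}{\Gamma(c-a)\Gamma(c-a')}\qquad\text{for }c>0,\ \operatorname{Re}(c-a-a')>0.$$

Together with the reflection formula for $\Gamma$, it gives

$$\sum_{j=0}^\infty\gamma_j={}_2F_1\big(\mathrm it,-\mathrm it;\tfrac12;1\big)=\frac{\pi}{\Gamma(\frac12-\mathrm it)\Gamma(\frac12+\mathrm it)}=\cosh\pi t .$$

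All $\gamma_j$ are positive. So $f_0^\top M^{-1}f_m\ge\nu G$, where $\nu=1/\cosh h$.

**3. Conclusion.** By steps 1 and 2,

$$(b-\nu e_\sigma)^\top M^{-1}(b-\nu e_\sigma)\le G(1-2\nu^2+\nu^2)=G\tanh^2h .$$

Write $\langle b,x\rangle=\langle b-\nu e_\sigma,x\rangle+\nu\langle e_\sigma,x\rangle$. Applying Cauchy–Schwarz to the first term proves part 2. □

**Lemma 2 (A missed coalition).** *Let $\Sigma$ be a nonempty set of full words and $W$ a subspace. Put*

$$B=\tanh h+\frac1{\cosh h}\Big(\frac{2\sqrt m\,\dim W}{|\Sigma|}\Big)^{1/2}.$$

*Then some $\sigma\in\Sigma$ satisfies $\langle b,x\rangle\le B\sqrt G\,\|x\|_\sigma$ for all $x\in W$.*

*Proof.* Let $\Pi_W$ be the orthogonal projection onto $W$. Since $\sum_{\sigma\in\Sigma}\|\Pi_We_\sigma\|^2\le\dim W$, some $\sigma\in\Sigma$ satisfies

$$\langle e_\sigma,x\rangle^2\le\|x\|^2\dim W/|\Sigma|\qquad\text{for all }x\in W.$$

Also $\|x\|^2\le\kappa\|x\|_\sigma^2\le2\sqrt m\,G\|x\|_\sigma^2$. Substitute both bounds into Lemma 1(2). □

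## C Proofs of the Dimension Bounds

### C.1 Selecting a Coalition Through Budgets

For a set $S$ of players and $\delta>0$, let $\tau^{S,\delta}$ give budget $\delta$ to the absent players in $S$ and $1/\delta$ to the other absent players.

**Lemma 3 (Coalition test).** *Suppose $0\in S$ and some $z$ satisfies $u_i(z)\ge U>0$ for all $i\in S$. If $W$ retains $\beta$, then*

$$\sup_{x\in W}\frac1{|S|}\sum_{i\in S}u_i(x)\ge\beta U .$$

*Proof.* Choose $A>0$ such that, for every $i$, $u_i\le A$ everywhere and $u_i(z)\ge-A$. For $\delta<1/A$, the update $z$ is feasible under $\tau=\tau^{S,\delta}$. Comparing the Nash products at $\hat\Delta_\tau$ and $z$ gives

$$\prod_{i\in S}s_i(\hat\Delta_\tau)\ge U^{|S|}\Big(\frac{1-A\delta}{1+A\delta}\Big)^n .$$

Let $x\in W$ be the point supplied by Definition 2. Its surpluses are positive, so the AM–GM inequality gives

$$\delta+\frac1{|S|}\sum_{i\in S}u_i(x)\ge\Big(\prod_{i\in S}s_i(x)\Big)^{1/|S|}\ge\beta U\Big(\frac{1-A\delta}{1+A\delta}\Big)^{n/|S|}.$$

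Let $\delta\to0$. □

### C.2 Proof of Theorem 2

*Proof.* Use (5) with $m=d+1$. The live player has curvature $H_{1,1}$. The absent players have curvatures $H_{j,a}$ for $2\le j\le m$ and $a\in[q]$. Any remaining players have zero curvature. All gradients equal $-b$.

Apply Lemma 2 to the $q^d$ full words with $\sigma_1=1$. Let $S$ be the coalition of the resulting word $\sigma$. It contains the live player. By Lemma 1(1), every member of $S$ has utility $G/2$ at $z^\sigma$.

For $x\in W$, the average utility of $S$ is

$$\langle b,x\rangle-\tfrac12\|x\|_\sigma^2\le B\sqrt G\,\|x\|_\sigma-\tfrac12\|x\|_\sigma^2\le B^2G/2 .$$

Lemma 3 gives $\sqrt\beta\le B$, which rearranges to (2). □

### C.3 Proof of Corollary 1

*Proof.* If $h<h_\beta$, then $\cosh h_\beta\le e^h\cosh(h_\beta-h)$, and so

$$\sqrt\beta\cosh h-\sinh h=\frac{\sinh(h_\beta-h)}{\cosh h_\beta}\ge e^{-h}\tanh(h_\beta-h). \tag{8}$$

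In both parts, we apply Theorem 2 with $q=\lfloor(n-1)/d\rfloor$.

**1.** For the upper bound, $\operatorname{arsinh}x\ge\frac34x$ on $[0,1]$ gives

$$1-\beta_d\le4e^{-3d/\sqrt\kappa}. \tag{9}$$

With $d=\lceil\ell\rceil$, the right side is at most $4\varepsilon^3\le\varepsilon$. Theorem 1 then gives $D\le(e(1+n/\ell))^{2\ell}$. This has the required form because $1+n/\ell\ge2$.

For the lower bound, let $\beta=1-\varepsilon$. Then $\cosh h_\beta=\varepsilon^{-1/2}$, so $h_\beta\ge\max\{0.88,\frac12\log(1/\varepsilon)\}$. Take $d=\lfloor\ell/C\rfloor\ge1$. For $C\ge8\pi$, we have

$$h\le h_\beta/2,\qquad h\le2\pi d,\qquad q\ge Cn/(2\ell).$$

Since $\tanh^2(0.44)>1/6$, equations (2) and (8) yield

$$D\ge\frac{q^de^{-4\pi d}}{12\sqrt{d+1}}\ge\Big(\frac q{17e^{4\pi}}\Big)^d .$$

For a large enough absolute constant $C$, this is at least $(2n/\ell)^d\ge(1+n/\ell)^{\ell/(2C)}$.

Finally, $D$ is nondecreasing in $\kappa$ and in $\beta$. If $\ell\ge n\ge C$, decrease $\kappa$ and increase $\varepsilon$ until $\ell=n$, and apply the bound just proved.

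**2.** The upper bound is Theorem 1 with the least $d$ for which $\beta_d\ge\beta$. For the lower bound, let $d$ be the largest integer with $\pi(d+1)/\sqrt\kappa<h_\beta$. Then $d\ge\sqrt\kappa h_\beta/\pi-2$. If $d\le0$, there is nothing to prove. Otherwise (8) is a positive constant independent of $n$, and (2) gives $D=\Omega(n^d)$. □

### C.4 Proof of Proposition 1

*Proof.* Give the live player $g_0=-b$ and $H_0=0$. The absent players have the $mq$ curvatures (5) and zero gradients. For them, write $c_i=-u_i$, which is a positive definite quadratic form. If $W\perp b$, the restricted bargain is infeasible, so assume otherwise.

Take $\sigma$ and $B$ from Lemma 2 with $\Sigma=[q]^m$. Let $S$ be the coalition of $\sigma$, use the budgets $\tau^{S,\delta}$, and substitute $\Delta=\sqrt\delta\,x$. Up to a positive constant, the Nash product is

$$\Big(\langle b,x\rangle-\tfrac{\zeta\sqrt\delta}2\|x\|^2\Big)\prod_{i\in S}\big(1-c_i(x)\big)\prod_{i\notin S,\ i\ne0}\big(1-\delta^2c_i(x)\big).$$

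All feasible points lie in the compact set $Q=\{x:c_i(x)\le1\text{ for }i\in S\}$. On $Q$, the factors of the last product are positive for small $\delta$. As $\delta\to0$, the whole expression converges uniformly on $Q$ to

$$\Phi(x)=\langle b,x\rangle\prod_{i\in S}\big(1-c_i(x)\big).$$

Limit points of the rescaled restricted and unrestricted bargains therefore maximize $\Phi$ over $W\cap Q$ and over $Q$, respectively. Both maxima are positive.

At a maximizer $x$ over $W\cap Q$, differentiating $\log\Phi$ along the ray through $x$ gives

$$\sum_{i\in S}\frac{2c_i(x)}{1-c_i(x)}=1.$$

The average of $c_i(x)$ over $S$ is $\frac12\|x\|_\sigma^2$. Jensen's inequality then gives $\|x\|_\sigma^2\le2/(2m+1)$. By Lemma 2,

$$\langle b,x\rangle\le B\sqrt{2G/(2m+1)}.$$

On $Q$, Cauchy–Schwarz and AM–GM give $\Phi(x)\le\sqrt G\,t(1-t^2/2)^m$, where $t=\|x\|_\sigma\le\sqrt2$. By Lemma 1(1), equality with a positive value holds exactly for the positive multiples of $z^\sigma$ in the interior of $Q$. The right side is maximized only at $t^2=2/(2m+1)$. So the maximizer over $Q$ satisfies $\langle b,x\rangle=\sqrt{2G/(2m+1)}$.

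In both cases the live utility is $\sqrt\delta\,(\langle b,x\rangle+o(1))$. The ratio of the two live utilities thus has limit superior at most $B<B'$. □

### C.5 Proof of Theorem 3

*Proof.* Put $\xi=\sqrt{m^3/\kappa}$. The claim is trivial if $\xi\ge1/5$, in which case we use the game below with $K=1$. Otherwise set $K^2=\frac12\sqrt{\kappa/m}\ge1$.

Index the coordinates by words over $[q]$ of length at most $m$, and let $b=e_\emptyset$. All gradients equal $-b$, and the live player has zero curvature. Absent player $(j,a)$ has curvature

$$H_{j,a}=\sum_{w\in[q]^{j-1}}v_{w,a}v_{w,a}^\top,\qquad v_{w,a}=\frac{e_w-t_je_{wa}}{\sqrt2},$$

where $t_j=1$ for $j<m$ and $t_m=1/K$. The vectors in each sum have disjoint supports and norm at most $1$. Hence $0\preceq H_{j,a}\preceq I$ and $\operatorname{rank}H_{j,a}=q^{j-1}$.

As in Lemma 2, choose $\sigma\in[q]^m$ such that $\eta=\|\Pi_We_\sigma\|$ satisfies $\eta^2\le\dim W/q^m$. Let $S$ consist of the live player and the players $(j,\sigma_j)$. The vector

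$$z=\sum_{k=0}^{m-1}e_{\sigma_1\cdots\sigma_k}+Ke_\sigma$$

lies in the kernel of every curvature in $S$. Its best multiple gives every member of $S$ the utility $U=1/(2\zeta(m+K^2))$.

Let $v_j=v_{\sigma_1\cdots\sigma_{j-1},\sigma_j}$. Telescoping gives $b=\sqrt2\sum_jv_j+e_\sigma/K$. For $x\in W$, the average utility of $S$ is therefore at most

$$\sum_{j=1}^m\Big[\sqrt2\langle v_j,x\rangle-\frac{\langle v_j,x\rangle^2}{2(m+1)}\Big]+\frac{\eta\|x\|}K-\frac\zeta2\|x\|^2\le m(m+1)+\frac{\eta^2}{2\zeta K^2}.$$

Lemma 3, together with $m+1\le2m$ and $\eta\le1$, yields

$$\beta\le\eta^2+\frac m{K^2}+4\zeta m^2K^2+4\zeta m^3=\eta^2+4\xi+4\xi^2\le\eta^2+5\xi .$$

Thus $\dim W\ge(\beta-5\xi)q^m$. The claim follows from $q^m\ge(1-1/q)(q+\dots+q^m)$. □

## D Proofs for Solvers and Summaries

### D.1 Proof of Corollary 2

*Proof.* Use the games from the proof of Corollary 1(2). Their curvatures are projections, so every function of $H_i$ is a linear combination of $I$ and $H_i$.

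Let $W_0$ be the stored subspace, and define $W_{t+1}=W_t+\sum_iH_iW_t$. For every budget vector, the output of the method lies in $W_R$. This subspace does not depend on the budgets, so it retains $\beta$. Its dimension is at most $(n+1)^Rn^k$. Comparing with the lower bound for these games as $n\to\infty$ proves the claim. □

### D.2 Proof of Theorem 4

*Proof.* For the lower bound, we encode one independent bit in each coalition. For the upper bound, we round the game restricted to $\mathcal K_d$.

**1. Lower bound.** For $Z\subseteq[q]^m$, let $E_Z$ be the coordinate projection that sets the coordinates indexed by $Z$ to zero. Take the converged game of Appendix C.4 and replace each $H_{j,a}$ by $E_ZH_{j,a}E_Z$. Add absent players with zero curvature if needed. The result is a converged game of ratio $\kappa$. Call its frontier $F_Z$.

Fix a full word $\sigma$ with coalition $S$, and put $\tau=\tau^{S,\delta}$.

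Suppose $\sigma\notin Z$. The only full subword of $\sigma$ is $\sigma$ itself, so $E_Zz^\sigma=z^\sigma$. By Lemma 1(1), the update $\Delta=\sqrt{2\delta/G}\,z^\sigma$ gives every member of $S$ the utility $-\delta$. In particular, $\frac\zeta2\|\Delta\|^2\le\delta$. Every other absent player has utility at least $-(1+\kappa)\delta$, so $\Delta$ is feasible for small $\delta$. Hence

$$F_Z(\tau)\ge\sqrt{2\delta G}-\delta .$$

Suppose instead that $\sigma\in Z$, and let $\Delta$ be feasible. Put $x=E_Z\Delta$. Then $\langle e_\sigma,x\rangle=0$ and $\langle b,x\rangle=\langle b,\Delta\rangle$. Averaging the constraints of $S$ and using $\|x\|\le\|\Delta\|$ gives $\|x\|_\sigma^2\le2\delta$. By Lemma 1(2),

$$F_Z(\tau)\le\sqrt{2\delta G}\,\tanh h .$$

Since $\beta>\tanh h$, for small $\delta$ the permitted answers in the two cases are disjoint. The choice of $\delta$ does not depend on $Z$ or $\sigma$. The summary therefore determines $Z$. There are $2^{q^m}$ choices of $Z$, so its length is at least $q^m$.

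For $\beta=1-\varepsilon$, we have $\operatorname{artanh}\beta>\frac12\log(1/\varepsilon)$. We may therefore take $m=\lfloor\ell/(2\pi)\rfloor$ and $q=\lfloor(n-1)/m\rfloor$. When $2\pi\le\ell\le n$, these satisfy $m\ge\ell/(4\pi)$ and $q\ge1+n/\ell$.

**2. Upper bound.** Take $d=\lceil2\ell\rceil$ and $D_d=\binom{n+d}d$. By (9), $\beta_d\ge1-4\varepsilon^6\ge1-\varepsilon/2$. By Theorem 1, the frontier $F_{\mathcal K}$ of the game restricted to $\mathcal K_d$ lies between $\beta_dF$ and $F$.

Choose an orthonormal basis of $\mathcal K_d$ that starts with $g_0$. Let $A_i$ be the compression of $H_i+\zeta I$ in this basis. Its entries lie in $[-2,2]$. Round them symmetrically to accuracy $\varepsilon\zeta/(4D_d)$ and add $(\varepsilon\zeta/4)I$. The resulting matrices satisfy

$$A_i\preceq A_i'\preceq(1+\varepsilon/2)A_i .$$

Let $F'$ be the frontier of the game with these quadratic forms. The first inequality gives $F'\le F_{\mathcal K}$. The second, after dividing an optimal update by $1+\varepsilon/2$, gives $F'\ge F_{\mathcal K}/(1+\varepsilon/2)$. Hence $(1-\varepsilon)F\le F'\le F$, and the decoder returns $F'(\tau)$.

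The rounded matrices take $O\big(nD_d^2\log(D_d\kappa/\varepsilon)\big)$ bits. In the stated range,

$$D_d\le(1+n/\ell)^{O(\ell)},\qquad n\le(1+n/\ell)^\ell,\qquad \log(\kappa/\varepsilon)=O(\ell).$$

The length is therefore $(1+n/\ell)^{O(\ell)}$. □
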